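# The transversality condition for Markov strategies in concave problems: counterexamples and an integrated form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domínguez Corella and Hernández-Lerma supplemented the discrete-time Euler equation with a transversality condition built from the derivatives of a Markov strategy. We examine how far this condition characterizes optimality in concave infinite-horizon problems. For every discount factor we construct two stationary, smooth, strictly concave problems with a scalar state. In the first, the unique optimal policy violates the condition at every state. In the second, a policy satisfies the Euler equation and the condition at every state, and is optimal from none. Integrating the condition along segments repairs both defects. For concave $C^2$ returns with a summable lower bound, an interior $C^1$ strategy with finite payoff is optimal from all initial times and states if and only if it satisfies the Euler equation and the integrated condition. The proof uses Morse theory and works in any fixed finite dimension. Further examples show that sufficiency fails without the lower bound, when the dimension grows with time, and in the plane under random shocks.

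## 1. Introduction

This paper concerns first-order conditions for Markov strategies in discrete-time, infinite-horizon optimal control. Consider the maximization of $\sum_t g_t(x_t,x_{t+1})$ by a strategy $x_{t+1}=\varphi_t(x_t)$. Domínguez Corella and Hernández-Lerma [6], building on the open-loop results of Aseev, Krastanov and Veliov [2], introduced the transversality condition (TC)

$$\lim_{t\to\infty}\frac{\partial g_{t-1}}{\partial y}(x_{t-1},x_t)\,D\varphi_{t-1}(x_{t-1})\cdots D\varphi_h(x_h)=0 .$$

They prove that it is necessary when a certain series converges uniformly [6, Theorem 30]. Together with the Euler equation, it is sufficient when, in addition, the returns have a summable lower bound and the payoff is a concave function of the Markov strategy [6, Theorem 32]. This last hypothesis is much stronger than concavity of the $g_t$: it excludes strictly concave returns (Proposition 6). We ask whether uniform convergence can be dropped, and whether ordinary concavity is enough.

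Both answers are negative, even for stationary, smooth, strictly concave, scalar problems. In Theorem 8 the optimal policy violates the TC at every state. In Theorem 9 the Euler equation and the TC hold at every state, the uniform convergence hypothesis holds from almost every initial state, and yet the policy is nowhere optimal.

The examples are matched by a positive result. In concave $C^2$ problems with a summable lower bound, the Euler equation and the TC *integrated along all segments* characterize the interior $C^1$ strategies with finite payoff that are optimal from every time and state (Theorem 5). Equivalently, such a strategy is optimal as soon as its payoff functions are differentiable and no one-period deviation gains to first order. Sufficiency extends to general dynamics with concave Hamiltonians (Theorem 4). It does not extend to growing dimension or to stochastic problems, where such a strategy may earn an arbitrarily small fraction of the optimal value (Theorem 12).

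The classical transversality conditions for concave problems are of a different kind. Those of Weitzman [12] and of Stokey and Lucas [11, Theorem 4.15] rely on nonnegative stocks and prices. The general condition of Michel [8] compares the candidate with other feasible paths. The integrated TC involves only the candidate strategy and needs no sign restrictions. If the states are uniformly bounded and the multipliers tend to zero, the classical argument already gives optimality. Our theorem is therefore of interest when states or marginal returns are unbounded.

In the policy gradient literature, Fazel et al. [7] show that stationary points are optimal in linear-quadratic problems. Bhandari and Russo [4] obtain a general infinite-horizon theorem by assuming that the one-period improvement problem has no suboptimal stationary points. Here the main task is to prove such a property, since the payoff of a nonlinear strategy is not known in advance to be concave.

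Section 2 describes the model and proves the characterization. Section 3 contains the two scalar counterexamples. Section 4 treats returns without a lower bound, growing dimension, and random shocks.

## 2. The Maximum Principle at Every State

### 2.1. The Optimal Control Model

For $t\in\mathbb N_0$, let $X_t\subset\mathbb R^n$ be the state space and $\mathbb K_t\subset X_t\times\mathbb R^m$ the set of feasible state-control pairs. Let $f_t:\mathbb K_t\to X_{t+1}$ and $g_t:\mathbb K_t\to\mathbb R$. A *plan from* $(h,x)$ is a sequence $(x_t,u_t)\in\mathbb K_t$, $t\ge h$, with $x_h=x$ and $x_{t+1}=f_t(x_t,u_t)$. Its payoff, to be maximized, is $\sum_{t\ge h}g_t(x_t,u_t)$.

**Assumption 1.**

- (a) Each $X_t$ is nonempty, open and convex, and each $\mathbb K_t$ is convex.
- (b) $f_t$ and $g_t$ are $C^2$ in the interior of $\mathbb K_t$.
- (c) $g_t\ge m_t$ on $\mathbb K_t$, where $\sum_t m_t$ converges.

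By (c), every payoff exists in $(-\infty,\infty]$. Given a Markov strategy $\varphi=\{\varphi_t\}$, put

$$F_t(x)=f_t(x,\varphi_t(x)),\qquad G_t(x)=g_t(x,\varphi_t(x)),\qquad F_{h,t}=F_{t-1}\circ\dots\circ F_h,$$

with $F_{h,h}$ the identity. The payoff of $\varphi$ from $(h,x)$ is $V_h(x)=\sum_{t\ge h}G_t(F_{h,t}(x))$. We call $\varphi$ *regular* if each $\varphi_t$ is $C^1$ on $X_t$, its graph lies in the interior of $\mathbb K_t$, and each $V_h$ is finite. We call it *everywhere optimal* if it is optimal from every $(h,x)$.

Gradients are row vectors, and $\partial/\partial x$, $\partial/\partial y$ refer to the first and second arguments. A regular strategy satisfies the *maximum principle* (MP) if there are $C^1$ maps $\lambda_t:X_t\to\mathbb R^n$ such that, for all $t$ and $x\in X_t$,

$$\lambda_t(x)=\frac{\partial g_t}{\partial x}+\lambda_{t+1}(F_t(x))\frac{\partial f_t}{\partial x},\qquad 0=\frac{\partial g_t}{\partial y}+\lambda_{t+1}(F_t(x))\frac{\partial f_t}{\partial y}.\tag{1}$$

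The derivatives are evaluated at $(x,\varphi_t(x))$. Define

$$R_{h,t}(x)=\lambda_t(F_{h,t}(x))\,DF_{h,t}(x).$$

From (1) we have $\lambda_t=DG_t+(\lambda_{t+1}\circ F_t)\,DF_t$. Iteration gives

$$\lambda_h=D\Big(\sum_{s=h}^{t-1}G_s\circ F_{h,s}\Big)+R_{h,t}.\tag{2}$$

**Definition 2.** The *TC* holds at $(h,x)$ if $R_{h,t}(x)\to0$ as $t\to\infty$. The *integrated TC* holds if

$$\lim_{t\to\infty}\int_0^1R_{h,t}\big(a+s(b-a)\big)(b-a)\,ds=0\qquad\text{for all $h$ and all } a,b\in X_h.\tag{3}$$

The first notion is the condition of [6, Theorem 23]. If it holds locally uniformly on each $X_h$, then (3) holds.

The *Euler model* is the case $m=n$, $f_t(x,y)=y$. It is *concave* if every $g_t$ is concave. In this model, (1) says that $\lambda_t(x)=\frac{\partial g_t}{\partial x}(x,\varphi_t(x))$ and that the Euler equation (EE) holds:

$$\frac{\partial g_t}{\partial y}(x,\varphi_t(x))+\lambda_{t+1}(\varphi_t(x))=0\qquad\text{for all $t$ and } x\in X_t.\tag{4}$$

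Given (4), identity (2) shows that the uniform convergence hypothesis [6, Assumption 29] at an initial state $x_0$ amounts to the following.

**(U)** For each $h\ge1$, $R_{h,t}$ converges uniformly, as $t\to\infty$, on some neighborhood of $F_{0,h}(x_0)$.

### 2.2. Sufficient Conditions

We need a topological lemma, whose proof is postponed to Section 2.4. Let $Q$ denote the closed unit ball of $\mathbb R^k$.

**Lemma 3.** *Let $X\subset\mathbb R^n$ be open and convex, and let $1\le k\le n$. Suppose that the Hessian of $W\in C^2(X)$ has at most $k$ positive eigenvalues at each point. Let $\gamma:Q\to X$ be $C^1$, put $b=\gamma(0)$, and suppose that for some $c>0$*

$$W(b)=0,\qquad DW(b)=0,\qquad W(\gamma(z))\ge c|z|^2\quad(z\in Q).$$

*Then $W\le0$ at some point of the convex hull of $\gamma(\partial Q)$.*

**Theorem 4.** *Let Assumption 1 hold, and let $\varphi$ be a regular strategy satisfying the MP (1) and the integrated TC (3). Suppose that $g_t+\lambda_{t+1}(F_t(b))f_t$ is concave on $\mathbb K_t$ for all $t$ and $b\in X_t$. Then each $V_t$ is concave, $DV_t=\lambda_t$, and $\varphi$ is everywhere optimal.*

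*Proof.* (a) *The multipliers are gradients.* Integrating (2) along a segment and letting $t\to\infty$ gives

$$V_h(b)-V_h(a)=\int_0^1\lambda_h(a+s(b-a))(b-a)\,ds .$$

Hence $DV_h=\lambda_h$, and $V_h$ is $C^2$.

Put $\mu_t=\sum_{s\ge t}m_s$. The continuous functions

$$V_t\circ F_{h,t}-\mu_t=\sum_{s\ge t}(G_s\circ F_{h,s}-m_s)$$

decrease pointwise to zero. Using Dini's theorem, we obtain

$$V_t\ge\mu_t,\qquad\mu_t\to0,\qquad V_t\circ F_{h,t}\to0\ \text{ uniformly on compact subsets of }X_h.\tag{5}$$

(b) *A monotone quantity.* By (1), the concave function in the statement has gradient $(\lambda_t(b),0)$ at $(b,\varphi_t(b))$. Thus, for all $(x,u)\in\mathbb K_t$,

$$g_t(x,u)+\lambda_{t+1}(F_t(b))\big(f_t(x,u)-F_t(b)\big)\le G_t(b)+\lambda_t(b)(x-b).\tag{6}$$

Let $B_t(a,b)=V_t(a)-V_t(b)-DV_t(b)(a-b)$. Take $(x,u)=(a,\varphi_t(a))$ in (6) and use $V_t=G_t+V_{t+1}\circ F_t$. This gives

$$B_t(a,b)\le B_{t+1}(F_t(a),F_t(b)).\tag{7}$$

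For optimal policies, (7) is the familiar value-loss inequality; see Mitra and Sorger [10]. Here the sign of $B_t$ is still unknown.

(c) *Concavity.* Let $k$ be the largest number of positive eigenvalues of $D^2V_t(x)$, over all $t$ and $x\in X_t$. Suppose $k\ge1$, and let this number be attained at $(h,b)$. By Taylor's formula there are a linear map $A:\mathbb R^k\to\mathbb R^n$ and $c>0$ such that $b+AQ\subset X_h$ and $B_h(b+Az,b)\ge c|z|^2$ on $Q$.

For $t\ge h$ define

$$\gamma_t(z)=F_{h,t}(b+Az),\qquad W_t=B_t(\,\cdot\,,\gamma_t(0)).$$

By (7), $W_t(\gamma_t(z))\ge c|z|^2$. Since $W_t-V_t$ is affine, $W_t$ and $\gamma_t$ satisfy the hypotheses of Lemma 3.

Consider any convex combination $y=\sum_i\alpha_i\gamma_t(z_i)$ with $|z_i|=1$. Again because $W_t-V_t$ is affine,

$$W_t(y)=\sum_i\alpha_iW_t(\gamma_t(z_i))+V_t(y)-\sum_i\alpha_iV_t(\gamma_t(z_i))\ \ge\ c+\mu_t-\max_QV_t\circ\gamma_t .$$

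By (5), the right side is positive for large $t$. This contradicts Lemma 3. Hence $k=0$, and every $V_t$ is concave.

(d) *Optimality.* Concavity of $V_{t+1}$ and (6) with $b=x$ give

$$g_t(x,u)+V_{t+1}(f_t(x,u))\le V_t(x)\qquad\text{on }\mathbb K_t.$$

Summing along any plan from $(h,x)$, we get $\sum_{t=h}^{T-1}g_t(x_t,u_t)\le V_h(x)-\mu_T$. Let $T\to\infty$. ∎

### 2.3. The Euler Equation

In the concave Euler model, the conditions of Theorem 4 are also necessary.

**Theorem 5.** *Consider a concave Euler model satisfying Assumption 1. For a regular strategy $\varphi$, the following are equivalent:*

- *(a) $\varphi$ is everywhere optimal.*
- *(b) Each $V_t$ is differentiable, and $\varphi_t(x)$ is a critical point of $y\mapsto g_t(x,y)+V_{t+1}(y)$ for all $t$ and $x\in X_t$.*
- *(c) $\varphi$ satisfies the EE (4) and the integrated TC (3).*

*Proof.* Assume (a). Convex combinations of plans are plans, so $V_t$ is concave. For $x$ near $b$,

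$$V_t(x)\ge g_t(x,\varphi_t(b))+V_{t+1}(\varphi_t(b)),$$

with equality at $x=b$. A concave function touched from below by a differentiable function is differentiable at the contact point; this is the argument of Benveniste and Scheinkman [3]. Finally, $\varphi_t(x)$ is an interior maximizer of the function in (b), hence a critical point.

Assume (b). Differentiating $V_t(x)=g_t(x,\varphi_t(x))+V_{t+1}(\varphi_t(x))$ gives $DV_t=\lambda_t$, and (4) follows. Moreover, $R_{h,t}=D(V_t\circ F_{h,t})$. The integral in (3) therefore equals $V_t(F_{h,t}(b))-V_t(F_{h,t}(a))$. Both terms are tails of convergent series, so (c) holds.

Theorem 4 shows that (c) implies (a). ∎

For comparison, [6, Assumption 31(b)] requires the payoff $v$ from $(0,x_0)$ to be concave on the set of all Markov strategies. This excludes strictly concave returns.

**Proposition 6.** *Suppose that a concave Euler model satisfies Assumption 1, admits a regular strategy, and has $g_1$ strictly concave in its second argument. Then $v$ is not concave.*

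*Proof.* Let $\{x_t\}$ be the path of the regular strategy. Take $w,w'$ near $x_2$ and a small vector $e\ne0$. Changing the strategy at finitely many points, we obtain a strategy $\psi$ with

$$\psi_0(x_0)=x_1,\quad\psi_1(x_1)=w,\quad\psi_1(x_1\pm e)=w',\quad\psi_2(w)=\psi_2(w')=x_3.$$

Let $\psi^\pm$ agree with $\psi$, except that $\psi_0^\pm(x_0)=x_1\pm e$. Then $\psi=\frac12(\psi^++\psi^-)$.

If $v$ were concave, letting $e\to0$ would give $J(w)\ge J(w')$, where $J(w)=g_1(x_1,w)+g_2(w,x_3)$. The strictly concave function $J$ would then be constant near $x_2$, which is impossible. ∎

### 2.4. Proof of Lemma 3

The use of a bound on Morse indices to force homology to vanish goes back to Andreotti and Frankel [1]. We use the following consequence of [9, Theorems 3.1, 3.2 and Remark 3.3].

*Let $M$ be a smooth function on a manifold. Suppose that its sublevel sets are compact and that its critical points are nondegenerate and of index at most $k$. Then $H_{k+1}(\{M\le r'\},\{M\le r\})=0$ for regular values $r<r'$. Hence $H_k(\{M\le r\})\to H_k(\{M\le r'\})$ is injective.*

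*Proof of Lemma 3.* Suppose that $W>0$ on the compact set $C=\operatorname{conv}\gamma(\partial Q)$. Since $\gamma$ is Lipschitz, for small $\varepsilon>0$ the function $N(x)=\varepsilon|x-b|^2-W(x)$ satisfies

$$N<0\ \text{ on }C,\qquad N(\gamma(z))\le-\tfrac c2|z|^2\quad(z\in Q).\tag{8}$$

The Hessian of $N$ has at least $n-k$ positive eigenvalues at each point.

We have $N(b)=0$ and $DN(b)=0$. By (8), $D\gamma(0)$ is injective and $D^2N(b)$ is negative definite on its range $E^-$. Choose an $(n-k)$-dimensional subspace $E^+$ on which $D^2N(b)$ is positive definite. Then $\mathbb R^n=E^-\oplus E^+$.

Let $\Delta\subset X$ be a closed ball in $b+E^+$, centered at $b$ and so small that $N>0$ on $\Delta\setminus\{b\}$. Let $S$ be its relative boundary. If $k=n$, this means $\Delta=\{b\}$ and $S=\emptyset$.

Because $C$ is convex, $\gamma|_{\partial Q}$ extends to a continuous map $Q\to C$. Gluing this map to $\gamma$ gives a map $Z$ from the $k$-sphere to $X$. By (8), $N\circ Z\le0$, and the only point that $Z$ sends into $\Delta$ is the center of the domain of $\gamma$. We compute the class $[Z]\in H_k(\mathbb R^n\setminus S)$ in two ways.

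(a) *The class is nonzero.* The set $T=(\Delta\setminus S)+E^-$ is an open neighborhood of $\Delta\setminus S$ in $\mathbb R^n\setminus S$. Let $\pi(x)$ be the $E^-$ component of $x-b$. Excision and $\pi$ give isomorphisms

$$H_k(\mathbb R^n\setminus S,\ \mathbb R^n\setminus\Delta)\cong H_k(T,\ T\setminus\Delta)\cong H_k(E^-,\ E^-\setminus\{0\})\cong\mathbb Z.$$

The image of $[Z]$ in this group is the local degree of $\pi\circ\gamma$ at $0$. It equals $\pm1$, since $D\gamma(0):\mathbb R^k\to E^-$ is invertible.

(b) *The class is zero.* Choose $\eta>0$ with $N>4\eta$ on $S$. Choose a bounded open polytope $\Omega=\{\ell_1>0,\dots,\ell_q>0\}$, with the $\ell_i$ affine, that contains $\Delta$ and the image of $Z$ and has closure in $X$. On $\Omega$ put

$$M(x)=\widetilde N(x)+\delta\sum_i\frac1{\ell_i(x)}+p\cdot x ,$$

where $\widetilde N$ is smooth and $C^2$-close to $N$ on $\overline\Omega$. Take the approximation close enough, and $\delta>0$ and $|p|$ small enough, that:

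- $M<\eta$ on the image of $Z$, and $M>3\eta$ on $S$;
- $D^2\widetilde N$ has at least $n-k$ positive eigenvalues on $\overline\Omega$.

Each $1/\ell_i$ is convex on $\Omega$, so $D^2M$ also has at least $n-k$ positive eigenvalues. The sublevel sets of $M$ are compact. By Sard's theorem, $p$ can be chosen so that all critical points of $M$ are nondegenerate. Their indices are then at most $k$.

Take a regular value $r\in(\eta,3\eta)$. Since $\Omega$ is convex, $Z$ bounds a chain in $\Omega$, and hence in $\{M\le r'\}$ for some regular value $r'>r$. By the injectivity quoted above, $Z$ bounds in $\{M\le r\}$, which is disjoint from $S$. Thus $[Z]=0$, contradicting (a). ∎

## 3. Examples for the Pointwise Condition

### 3.1. A Family of Consumption Models

Fix $\beta\in(0,1)$. We consider Euler models with $X_t=X=(\alpha,\infty)$, $\alpha>0$, and $g_t=\beta^tg$. The feasible set does not depend on $t$, and is an open convex subset of

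$$\mathbb K^*=\{(x,y):\ x>\alpha,\ \ x+3<y<x/\beta\}.$$

One may regard $x$ as wealth and $x-\beta y$ as consumption.

The returns come from the next lemma, proved in Section 3.4. Formula (9) is borrowed from Boldrin and Montrucchio [5], who use a constant $\kappa$ and a small discount factor. The upward drift of the state allows us to treat every $\beta$.

**Lemma 7.** *Let $\varphi\in C^\infty([\alpha,\infty))$. There are smooth functions $U$ and $\kappa>0$ on $[\alpha,\infty)$, with $U(x)-x$ bounded and $1\le U'\le2$, such that*

$$g(x,y)=U(x)-\beta U(y)-\kappa(x)\big(y-\varphi(x)\big)^2\tag{9}$$

*has negative definite Hessian on $\mathbb K^*$ and satisfies $|g(x,y)-(x-\beta y)|\le\frac14$ there.*

With these returns, Assumption 1 holds with $m_t=-\beta^t/4$. Along any plan from $(0,x_0)$, the sequence $\beta^tx_t$ is positive and decreasing, and

$$\sum_{t\ge0}\beta^tg(x_t,x_{t+1})=U(x_0)-\lim_{t\to\infty}\beta^tx_t-\sum_{t\ge0}\beta^t\kappa(x_t)\big(x_{t+1}-\varphi(x_t)\big)^2.\tag{10}$$

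If the stationary strategy $\varphi$ is feasible, then it is regular. By (9), it satisfies the EE with $\lambda_t=\beta^tU'$.

In both examples we choose a smooth bijection $\Theta:[s_0,\infty)\to[\alpha,\infty)$ with $\Theta'>0$, and define $\varphi(\Theta(s))=\Theta(s+1)$. Then

$$R_{h,h+t}(\Theta(s))=\frac{\beta^h\,U'(\Theta(s+t))}{\Theta'(s)}\;\beta^t\,\Theta'(s+t).\tag{11}$$

Thus the TC is decided by the sequence $\beta^t\Theta'(s+t)$.

### 3.2. The Condition Is Not Necessary

**Theorem 8.** *For every $\beta\in(0,1)$ there is a stationary scalar Euler model, satisfying Assumption 1, in which $g$ is $C^\infty$ with negative definite Hessian and:*

- *(a) from each state there is a unique optimal plan, and these plans are generated by one regular, stationary, $C^\infty$ strategy;*
- *(b) this strategy satisfies the EE, but $\limsup_{t\to\infty}R_{h,t}(x)=+\infty$ for all $h$ and $x$.*

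*Proof.* Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'(\frac12)>0$. Define a staircase with increasingly steep steps by

$$\sigma(r)=j+\chi\big(1-(j+1)(j+1-r)\big),\qquad j\le r\le j+1,\quad j\in\mathbb N_0 .$$

It is smooth and nondecreasing, $|\sigma(r)-r|\le1$, and $\sigma(r+1)\le\sigma(r)+1$.

For $s\ge s_0=3+\beta/(1-\beta)$, put

$$r(s)=s-\log\log s,\qquad\Theta(s)=\beta^{-\sigma(r(s))}+4s .$$

We have $\frac12\le r'\le1$, so $\Theta'\ge4$ and $\sigma(r(s+1))\le\sigma(r(s))+1$. Since $\beta(s+1)<s$, it follows that

$$\Theta(s)+3<\Theta(s+1)<\Theta(s)/\beta .$$

Take $\alpha=\Theta(s_0)$, the feasible set $\mathbb K^*$, and $g$ from Lemma 7. Then $\varphi$ is feasible.

(a) Fix $s>s_0$ and write $\rho=\log(1/\beta)$. Since $|\sigma(r)-r|\le1$, there are constants $c_1,c_2>0$, depending on $s$ and $\beta$, such that

$$c_1(\log(s+t))^{-\rho}\le\beta^{\,t-\sigma(r(s+t))}\le c_2(\log(s+t))^{-\rho}.\tag{12}$$

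Hence $\beta^t\Theta(s+t)\to0$. By (10), $\varphi$ earns $U(x_0)$ from $x_0=\Theta(s)$, and every other plan earns strictly less.

(b) Write $r(s+t)=t-q_t$, where $q_t=\log\log(s+t)-s$. Then $q_t\to\infty$ and $q_t-q_{t-1}=o(1/t)$.

For each large integer $N$, let $t$ be the first positive integer with $q_t\ge N+1/(2t)$. As $N\to\infty$, these times satisfy

$$t\to\infty,\qquad N=o(t),\qquad q_t-N=\big(\tfrac12+o(1)\big)/t .$$

With $j+1=t-N$, we obtain $(j+1)\big(j+1-r(s+t)\big)\to\frac12$. Therefore $\sigma'(r(s+t))\sim\chi'(\frac12)\,t$. By (12), along these times

$$\beta^t\Theta'(s+t)\ge\tfrac12\rho\,c_1(\log(s+t))^{-\rho}\,\sigma'(r(s+t))\longrightarrow\infty .$$

Now apply (11). ∎

In particular, (U) cannot be removed from [6, Theorem 30], even under strict concavity. The integrated TC does hold in this example, by Theorem 5.

### 3.3. The Condition Is Not Sufficient

**Theorem 9.** *For every $\beta\in(0,1)$ there is a stationary scalar Euler model, satisfying Assumption 1, in which $g$ is bounded and $C^\infty$ with negative definite Hessian, and there is a regular, stationary, $C^\infty$ strategy $\varphi$ such that:*

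- *(a) the EE and the TC hold at every time and state;*
- *(b) (U) holds for every initial state outside a closed set of Lebesgue measure zero;*
- *(c) $\varphi$ is optimal from no state.*

*Proof.* Let $\mathcal C$ be the union of the integer translates of the ternary Cantor set. Call the components of $\mathbb R\setminus\mathcal C$ *gaps*. Extend the Cantor function $c$ by $c(s+1)=c(s)+1$, and put $\Gamma(s)=\beta^{-c(s)}$ for $s\ge0$. Then $\Gamma$ is continuous and nondecreasing, $\Gamma(0)=1$, and $\beta\Gamma(s+1)=\Gamma(s)$.

For each integer $i\ge1$, $\Gamma$ is nonconstant on the bounded open interval $\{i<\Gamma<i+1\}$. This interval therefore meets $\mathcal C$ and contains infinitely many gaps. Choose one such gap $J_i$ for each $i$, inductively, so that no two of the $J_i$ are integer translates of each other.

Let $\sigma_i$ be a smooth nondecreasing function that rises from $0$ to $1$ within a compact subinterval of $J_i$. Define

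$$\Theta(s)=\sum_{i\ge1}\sigma_i(s)-e^{-s}+\frac4{1-\beta},\qquad s\ge0 .$$

The sum is locally finite, and $\Theta'>0$. If $i\le\Gamma(s)<i+1$, the sum lies in $[i-1,i]$. Hence $\Theta=\Gamma+\frac4{1-\beta}-d$ for a function $d$ with $0\le d\le3$, and so

$$1\le\Theta(s)-\beta\Theta(s+1)\le7.\tag{13}$$

Choose $s_0>0$ with $\alpha=\Theta(s_0)\ge12/(1-\beta)$, and let

$$\mathbb K=\{(x,y):\ x>\alpha,\ \ 0<x-\beta y<9\}.$$

The choice of $\alpha$ gives $\mathbb K\subset\mathbb K^*$. By (13), $\varphi$ is feasible. Take $g$ from Lemma 7; it is bounded on $\mathbb K$.

(a) If $s\in\mathcal C$, then $\Theta'(s+t)=e^{-s-t}$ for all $t\in\mathbb N_0$. If $J$ is a gap, then $J+t$ is one of the $J_i$ for at most one $t$. So the same formula holds on all of $J$ for large $t$. By (11), the TC holds everywhere.

(b) The argument in (a) gives locally uniform convergence outside the closed null set $\Theta(\mathcal C\cap[s_0,\infty))$. The complement of this set in $X$ is invariant under $\varphi$, so (U) holds from each of its points.

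(c) By (13) and Lemma 7, $g\le7+\frac14$ on the graph of $\varphi$. The strategy $x\mapsto(x-8)/\beta$ is feasible and gives $g\ge8-\frac14$ in every period. ∎

From almost every initial state, this example meets all the hypotheses of [6, Theorem 32] except concavity of $v$. That hypothesis therefore cannot be replaced by strict concavity of the returns.

**Remark 10.** With bounded discounted returns and a scalar state, the exceptional set in this construction has to be uncountable. Indeed, let $\varphi$ be regular and satisfy the EE in such a concave model. Suppose that, for each $h$, $R_{h,t}\to0$ locally uniformly outside a countable closed subset of $X_h$. The function $V_h$ is continuous. By (2), its difference from a primitive of $\lambda_h$ is locally constant outside that set. This continuous difference takes countably many values, so it is constant. Thus condition (b) of Theorem 5 holds, and $\varphi$ is everywhere optimal.

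### 3.4. Proof of Lemma 7

Choose smooth functions $\omega_j$, $j\in\mathbb N_0$, with compact support in $(\alpha+j-1,\alpha+j+1)$ and with $\sum_j\omega_j^2=1$ on $[\alpha,\infty)$. Put $P_j(x,y)=\omega_j(x)^2(y-\varphi(x))^2$.

The second derivative of $P_j$ in the direction $(\xi,\eta)$ has the form

$$2\omega_j^2\eta^2+\omega_j\,a_j\,\xi\eta+b_j\,\xi^2 .$$

The functions $a_j$, $b_j$ and $P_j$ are bounded on $\mathbb K^*$, because they vanish outside a bounded part of it. Hence there is $C_j\ge1$ such that, on $\mathbb K^*$,

$$0\le P_j\le C_j,\qquad D^2P_j[(\xi,\eta),(\xi,\eta)]\ge\omega_j^2\eta^2-C_j\xi^2 .$$

Let $\varepsilon_0=1/36$, $\varepsilon_1=\varepsilon_0/2$, and $\varepsilon_{j+2}=\varepsilon_{j+1}/(2C_j+2C_{j+1})$. Then $\varepsilon_{j+1}\le\varepsilon_j/2$ for all $j$. Define

$$p=\sum_j\varepsilon_j\omega_j^2,\qquad\kappa=\sum_j\varepsilon_{j+2}\omega_j^2,\qquad U(x)=x-\int_x^\infty(s-x)p(s)\,ds,$$

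so that $U''=-p$.

Let $(x,y)\in\mathbb K^*$ with $\alpha+j\le x<\alpha+j+1$. Only $\omega_j$ and $\omega_{j+1}$ can be nonzero near $x$. Therefore $p(x)\ge\varepsilon_{j+1}$ and $\kappa(x)\ge\varepsilon_{j+3}$. Since $y>x+3$, we also have $p(y)\le\varepsilon_{j+3}$. Consequently,

$$\begin{aligned}-D^2g[(\xi,\eta),(\xi,\eta)]&\ge\big(p(x)-\varepsilon_{j+2}(C_j+C_{j+1})\big)\xi^2+\big(\kappa(x)-\beta p(y)\big)\eta^2\\&\ge\tfrac12\varepsilon_{j+1}\,\xi^2+(1-\beta)\varepsilon_{j+3}\,\eta^2 .\end{aligned}$$

So the Hessian of $g$ is negative definite.

Finally, $p\le2^{-j}\varepsilon_0$ on $[\alpha+j,\alpha+j+1]$. This gives $0\le U'-1\le2\varepsilon_0$ and $0\le x-U(x)\le4\varepsilon_0$. The last term of (9) is at most $\varepsilon_{j+2}(C_j+C_{j+1})\le\varepsilon_0$ in absolute value. Hence $|g(x,y)-(x-\beta y)|\le9\varepsilon_0=\frac14$. ∎

## 4. Variants of the Model

### 4.1. Returns without a Lower Bound

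The standard linear-quadratic problem without detectability shows that Assumption 1(c) cannot be omitted from Theorem 5.

**Example 11.** Let $X_t=\mathbb R$, $\mathbb K_t=\mathbb R^2$ and $g_t(x,y)=-\beta^t(y-rx)^2$, where $0<\beta<1$ and $\beta r^2>1$. The strategy $\varphi(x)=x/(\beta r)$ is regular and satisfies the EE. For fixed $h$, $R_{h,t}(x)$ is a constant multiple of $(\beta r^2)^{-t}x$, so (3) holds. However, the payoff of $\varphi$ is negative for $x\ne0$, whereas $x\mapsto rx$ earns zero.

### 4.2. Growing Dimension and Random Shocks

The proof of Theorem 4 selects a point at which the number of positive eigenvalues is largest, and follows a single ball forward in time. The first step needs a bound on the dimension, and the second needs deterministic dynamics. We show that the result fails without either.

In the stochastic Euler model, independent shocks $\theta_0,\theta_1,\dots$ are given. At time $t$ the controller observes $(x_t,\theta_t)$, chooses $x_{t+1}$ with $(x_t,x_{t+1})\in\mathbb K_t(\theta_t)$, and receives $g_t(x_t,x_{t+1},\theta_t)$. The expected total return is to be maximized. For a strategy $\varphi_t(x,\theta)$, the EE requires, at $y=\varphi_t(x,\theta)$,

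$$\frac{\partial g_t}{\partial y}(x,y,\theta)+\mathbb E\,\frac{\partial g_{t+1}}{\partial x}\big(y,\varphi_{t+1}(y,\theta_{t+1}),\theta_{t+1}\big)=0 .$$

For a fixed realization of the shocks and $t>h$, set

$$R_{h,t}=-\frac{\partial g_{t-1}}{\partial y}(x_{t-1},x_t,\theta_{t-1})\,\frac{\partial x_t}{\partial x_h}.$$

By (4), this agrees with the earlier definition when there are no shocks.

**Theorem 12.** *Let $\beta\in(0,1)$ and $\varepsilon\in(0,\frac12)$. There is a nonstationary Euler model of each of the following types:*

- *(a) deterministic, with $X_t$ an open ball in $\mathbb R^{t+1}$;*
- *(b) stochastic, with $X_t$ a fixed open disc in $\mathbb R^2$ and i.i.d. shocks.*

*In both, the feasible sets are open and convex, and $g_t$ is $C^\infty$ and concave in $(x,y)$, with $|g_t|\le\beta^t$. In both, an interior $C^\infty$ strategy satisfies the EE everywhere and has $R_{h,t}\equiv0$ for all $t>h$. Yet from every initial time and state it earns at most $\varepsilon$ times the optimal value, which is positive.*

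*Proof.* Let $X_t$ be the open ball of radius $2$ about the origin. In case (a), put $s=x$. In case (b), let the shocks be uniform on the unit circle, and put $s=\theta\cdot x$. In either case $|s|<2$, and the next state can be written $y=(y',y'')$, with $y'$ in the same space as $s$ and $y''\in\mathbb R$. We identify gradients with vectors.

We first construct smooth functions $H_t(s)$ with values in $[0,\varepsilon]$, and numbers $M_t$, such that

$$M_t\ge2+9\sup_{|s|\le2}\|D^2H_t(s)\|\tag{14}$$

and, whenever $|y|=1$,

$$\beta\,DH_{t+1}(y)=2M_ty\ \text{ in case (a)},\qquad\beta\,\mathbb E\big[H_{t+1}'(\theta\cdot y)\,\theta\big]=2M_ty\ \text{ in case (b)}.\tag{15}$$

Start with $H_0=0$, and suppose that $H_t$ is given.

In case (a), choose $M_t$ satisfying (14). Put $H_{t+1}(y)=\phi(|y|^2)$, where $\phi:\mathbb R\to[0,\varepsilon]$ is smooth and $\phi'(1)=M_t/\beta$.

In case (b), let $H_{t+1}$ be nondecreasing and rise from $0$ to $\varepsilon$ within $[1-\tau,1]$, where $0<\tau<\frac12$. By symmetry, (15) holds with

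$$2M_t=\beta\int_{1-\tau}^1\frac{s\,H_{t+1}'(s)}{\pi\sqrt{1-s^2}}\,ds\ \ge\ \frac{\beta\varepsilon}{2\pi\sqrt{2\tau}} .$$

Thus (14) holds when $\tau$ is small.

Now define

$$L_t=H_t(s)+M_t\big(1-|y|^2-|s-4y'|^2\big).$$

The quadratic form $|y'|^2+|s-4y'|^2$ dominates $|s|^2/17$. By (14), $L_t$ is therefore concave in $(s,y)$, and hence in $(x,y)$.

Let $\zeta$ be smooth, concave and nondecreasing, with $\zeta(r)=r$ for $r\le\frac12$ and $\zeta(r)=1$ for $r\ge\frac32$. Take

$$\mathbb K_t=\{(x,y)\in X_t\times X_{t+1}:L_t>-1\},\qquad g_t=\beta^t\zeta(L_t).$$

These data have the stated properties.

Consider the strategy

$$\varphi_t=\Big(s/4,\ \sqrt{1-|s|^2/16}\Big),$$

which takes its values on the unit sphere. On its graph, $L_t=H_t(s)\in[0,\varepsilon]$. The graph is thus interior, and on it

$$\frac{\partial g_t}{\partial x}=\beta^t\frac{\partial}{\partial x}H_t(s),\qquad\frac{\partial g_t}{\partial y}=-2\beta^tM_t\,y .$$

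The EE follows from (15). For $t>h$ we have $|x_t|\equiv1$, so

$$R_{h,t}=\beta^{t-1}M_{t-1}\,\frac{\partial|x_t|^2}{\partial x_h}=0 .$$

Finally, $\varphi$ earns at most $\varepsilon\beta^t$ in period $t$. The choice $y=(s/4,0)$ gives $L_t\ge\frac34M_t\ge\frac32$. It is feasible and earns the largest possible return, $\beta^t$, in every period. ∎
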